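# Representative Subset Selection From Fully Dynamic Data Streams With poly(log log n) Amortized Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing representatives from a data stream is commonly modeled as maximizing a monotone submodular function under a knapsack constraint. When elements only arrive, a constant number of oracle queries per element suffices. When they can also be deleted, the known bounds per update are polylogarithmic in the stream length $n$ or at least linear in the solution size, even under a cardinality constraint.

We reduce the dependence on $n$ exponentially. Our randomized algorithm processes $n$ insertions and deletions with $O(\epsilon^{-5}\log^5(\epsilon^{-1}\log n))$ expected amortized queries. After every update it holds a $(1/2-\epsilon)$-approximation under a cardinality constraint, or a $(4/11-\epsilon)$-approximation under a general knapsack constraint. These ratios hold with probability one. The query bound does not depend on the budget, the costs or the range of the objective. We assume that the updates are fixed in advance and that queried sets may contain deleted elements, and we count only oracle queries.

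**CCS Concepts:** Theory of computation → Streaming, sublinear and near linear time algorithms; Approximation algorithms analysis.

**Keywords:** data summarization, dynamic algorithm, query complexity, submodular maximization

## 1 Introduction

Summarizing a document collection [15] and choosing seed users in a social network [11] both ask for a few elements that stand for a large dataset. The utility of such a subset is typically monotone and submodular, and its total cost is limited by a budget. This is the problem of submodular maximization under a knapsack constraint (**SMKC**). Unit costs give a cardinality constraint $k$.

Evaluating the utility is usually the expensive step, so much recent work aims at a constant number of evaluations per element [12, 14]. The starting point of this paper is [1], which achieved this for SMKC in one pass, with ratio $1/8-\epsilon$ and no assumption on the costs. Hajiaghayi, Mittal and Monemizadeh [9] have since raised the ratio to $1/2-\epsilon$.

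These results need every element to remain available. In practice, documents are withdrawn and users leave. For streams with deletions, the known algorithms bring back the logarithmic factors that this line of work removed, or else pay a factor of $k$ (Table 1). This raises two questions:

- Can arbitrary deletions be handled with a sublogarithmic number of queries per update, for every solution size?
- If so, can this be done with arbitrary costs and values, and without losing the ratio $1/2-\epsilon$ for cardinality constraints?

### 1.1 Our Contributions

We answer both questions positively, for update sequences fixed in advance and an oracle that accepts deleted elements.

- We give an algorithm, DynStream, that uses $O((\log\log n)^5)$ expected amortized queries for fixed $\epsilon$. Under a cardinality constraint it always holds a $(1/2-\epsilon)$-approximation. To our knowledge, no sublogarithmic bound valid for all $k$ was known for any constant ratio. Exceeding $1/2$ by a constant requires polynomially many queries per update [7].
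- With the same query bound, DynStream maintains a $(4/11-\epsilon)$-approximation for SMKC with arbitrary real costs and values.

The results concern query complexity. The remaining computation takes expected polynomial time, and all live elements are stored. The constants are large, and we report no experiments.

**Table 1: Queries per update for fixed $\epsilon$. Bounds for streams with deletions are expected and amortized.**

| Deletions | Reference | Constraint | Ratio | Queries |
|---|---|---|---|---|
| no | [1] | knapsack | $1/8-\epsilon$ | $O(1)$ |
| no | [9] | knapsack | $1/2-\epsilon$ | $O(1)$ |
| yes | [16] | cardinality | $1/2-\epsilon$ | $O(k^2\log^5 n)$ |
| yes | [4, 13] | cardinality | $1/2-\epsilon$ | $\mathrm{polylog}(n)$ |
| yes | [5] | cardinality | $1/2-\epsilon$ | $O(k\log^2 k)$ |
| yes | **Theorem 5.3** | cardinality | $1/2-\epsilon$ | $O((\log\log n)^5)$ |
| yes | **Theorem 5.3** | knapsack | $4/11-\epsilon$ | $O((\log\log n)^5)$ |

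### 1.2 Challenges and Techniques

The algorithms of [4, 13] build a solution in about $\log n$ levels. Each level samples from a pool of elements and passes a smaller pool to the level below. Three separate effects make this design cost a logarithm.

**Elements move down.** An element may pass through every pool before it is deleted, helping to trigger a rebuild at each level. We show that every sufficiently long run of levels contains a group whose value is small enough to leave it unrepaired. Freezing this group nearly stops the downward flow.

**Elements move up.** A long-lived element is tested again whenever its pool merges into a larger one. We insert slowly changing *filters* between the levels. By a mistake bound, almost every long-lived element is already redundant on arrival at a filter close to its own lifetime scale. Binary search finds that filter. To make room for the filters, we ignore elements in certain age ranges and run $1/\epsilon$ shifted copies.

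**The optimum moves.** An element may matter for logarithmically many guesses of the optimum. The growing threshold of [1] does not resolve this, because deletions can lower the optimum. A second family of filters predicts how far the optimum can fall during an element's life. For fixed $\epsilon$, this confines the average element to $O(\log\log n)$ guesses.

Proofs of the lemmas are in Appendix A.

## 2 Related Work

### 2.1 Linear-Time Algorithms for Submodular Maximization

Linear query complexity is known offline [14] and for insertion-only streams [1, 9, 12]. We use the threshold rule of Badanidiyuru et al. [2]. Our knapsack prices follow the case distinction behind the streaming ratio $4/11$ of Huang, Kakimura and Yoshida [10]. From [1, 12] we take the idea of scaling a threshold by the value accumulated so far, which we apply to a sampling rate.

### 2.2 Algorithms for Submodular Maximization With Deletions

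Lattanzi et al. [13] and Monemizadeh [16] initiated the fully dynamic problem. Banihashem et al. gave another polylogarithmic algorithm [4], as well as a bound independent of $n$ that uses binary search over levels [5]. The latter remains better than ours for very small $k$. Matroid constraints are treated in [5, 8], and lower bounds in [7].

Our levels descend from [4, 13] and from the logarithmic method [6]. Zhang, Tatti and Gionis [17] used sampling inversely proportional to marginal gain to resist deletions. The shifted copies are an instance of Baker's technique [3]. The freezing rule, the two kinds of filters and their analysis are, to our knowledge, new.

## 3 Problem Statement

Let $f:2^{\mathcal N}\to\mathbb R_{\ge0}$ be monotone and submodular with $f(\emptyset)=0$. Write $f(X\mid Y)=f(X\cup Y)-f(Y)$. Each element has a cost $c(e)\in[0,B]$, where $B>0$. A set is *feasible* if its total cost is at most $B$.

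The input is a sequence of $n\ge2$ insertions and deletions, starting from the empty set and fixed independently of the algorithm's coins. A reinserted element is treated as a new copy. Let $\mathcal N_\tau$ be the set of *live* elements after update $\tau$. After each update the algorithm must hold a feasible subset of $\mathcal N_\tau$, and OPT denotes the best value of such a subset. The oracle returns $f(S)$ for any set $S$ of elements inserted so far.

We assume that $n$ is known. Otherwise we double an estimate and replay the sequence, which costs a constant factor. We take $1/\epsilon$ to be a sufficiently large integer and set
$$W=n/\epsilon,\qquad \ell=\log_2W,\qquad \kappa=\ell/\epsilon,\qquad \lambda=\lceil10\log_2\kappa\rceil,\qquad \Lambda=2^\lambda .$$
Thus $\lambda=O(\log(\epsilon^{-1}\log n))$ and $\Lambda\ge\kappa^{10}$, and $\kappa$ exceeds any absolute constant that we need.

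## 4 The Fixed-Target Algorithm

This section describes FixedTarget, which tries to reach a given value $V>0$. Live elements are *admitted* to it one at a time, each at most once. An admitted element satisfies $f(\{e\})\le V$ and has a *price* $p(e)\ge0$. Admissions may depend on all earlier coins. Deletions are those of the fixed input sequence.

A set $C$ *absorbs* $e$ if $f(C)\ge V$ or $f(e\mid C)\le p(e)$. Every superset of $C$ then absorbs $e$ too. The *gain* of a selected element is the marginal value measured when it was selected. An *offer* of marginal value $\gamma$ at *rate* $\theta$ is accepted with probability $\min\{1,\theta/\gamma\}$, using a fresh coin. We set
$$\mu=V/\kappa^5,\qquad \delta=\frac{\epsilon}{16\lambda},\qquad g=8\lambda,\qquad m=\lambda/\epsilon,\qquad K=2^{g(m+1)}.$$

### 4.1 Algorithm Design

**Blocks.** Algorithm 1 extends a set $C$ by a sequence $A$, called a *block*. It also returns at most $2N$ leftover elements of the pool $P$. All other elements of $P$ are absorbed by $C\cup A$.

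```
Algorithm 1: Block(C, P, N)
1 remove from P all elements absorbed by C
2 if |P| ≤ 2N then return (∅, P)
3 P' ← the N elements of P with largest f(e | C);  Q ← a queue on P \ P'
4 pick z ∈ P' uniformly;  A ← (z);  w ← f(z | C)
5 while |Q| > N and f(C ∪ A) < V do
6     pop e from Q;  γ ← f(e | C ∪ A)
7     if γ > p(e) then offer e at rate (w + μ)/N:
8         if accepted, append e to A and add γ to w
9         otherwise push e to the back of Q
10 if f(C ∪ A) ≥ V then return (A, ∅) else return (A, (P' \ {z}) ∪ Q)
```

**Ladders.** A *ladder* has a fixed base set and levels $j=0,\dots,J$ of sizes $N_j=2^jN_0$. It keeps blocks $A_j$ and pools $P_J\supseteq\dots\supseteq P_0\supseteq P_{-1}$, all initially empty. We call $P_{-1}$ its *residual*. To *build* level $j$, set
$$(A_j,P_{j-1})\leftarrow\mathrm{Block}(\text{base}\cup A_J\cup\dots\cup A_{j+1},\,P_j,\,N_j).$$
Elements are handed to a ladder in *batches* and join all its pools. A deleted element leaves all pools but stays in its block.

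Let the *weight* $w_j$ be the total gain of $A_j$. For $s=1,\dots,m$, *group* $s$ consists of levels $gs,\dots,gs+g-1$.

- Level $j$ is *overfull* if $|P_{j-1}|>3N_j$.
- Level $j$ is *damaged* if the deleted elements of $A_j$ have total gain above $\epsilon(w_j+\mu)$.
- Group $s$ is *light* if its total weight is at most $\mu+\epsilon\sum_{j\ge gs+g}w_j$. The highest light group is *frozen*.

After each batch or deletion the ladder is *repaired*. While some level is overfull, or is damaged and not frozen, we take the highest such level and build it and all lower levels, from the top down. The chosen level strictly increases, so this ends.

**Ages.** FixedTarget runs one copy for each $r\in\{1,\dots,1/\epsilon\}$. In copy $r$, let $M_i=K^{r+i/\epsilon}$, and let $I\le\ell$ be the least positive integer with $M_I\ge n$.

Number the admissions $0,1,2,\dots$. If $t$ is the latest index, the *current $M$-window* consists of the elements whose index $t'$ satisfies $\lfloor t'/M\rfloor=\lfloor t/M\rfloor$. *Band* $0$ is the current $M_0$-window. For $1\le i\le I$, band $i$ is the current $M_i$-window minus the current $KM_{i-1}$-window. Elements in no band are *hidden*. At any time, an element is hidden in at most one copy.

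Ladder $i$ serves band $i$. It has $N_J=M_i$, with $N_0=M_{i-1}/\Lambda$ for $i\ge1$ and $N_0=1$ for $i=0$. Hence $g(m+1)\le J=O(\lambda^2/\epsilon^2)$.

**Filters.** For $1\le i\le I$, filter $i$ consists of two sequences $S_i$ and $G_i$, initially empty. The *chain* is the sequence
$$\text{blocks of ladder }I,\ \ S_I,\ \ \text{blocks of ladder }I-1,\ \dots,\ S_1,\ \ \text{blocks of ladder }0,\ \ \text{tail}.$$
Blocks are listed from the top level down. The base of a ladder is the part of the chain before it. The tail is recomputed after every operation: we scan the at most three residual elements of ladder $0$ and append each one that the chain does not yet absorb.

Let $T_i$ be the chain up to and including $S_i$, together with $G_i\cup\dots\cup G_I$. Let $D_i$ be the deleted elements of $S_i\cup G_i$, and put $\theta_i=V/(\Lambda M_{i-1})$. A newly admitted element $e$ *stops* at filter $i$ if $T_i$ absorbs it or if $f(e\mid T_i)\le\theta_i/\xi_i$. Here the $\xi_i$ are fresh independent uniform numbers in $(0,1]$. Algorithm 2 records where $e$ stops as its *depth* $d(e)$.

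```
Algorithm 2: FixedTarget (one copy)
Restart(i, mode):
1  if mode = clear then S_i ← ∅
2  else S_i ← the live elements of S_i followed by those of G_i
3  G_i ← ∅;  empty all filters below i
4  d(e) ← 0 for every e in the current M_{i-1}-window with d(e) ≤ i
5  for i' = i-1, ..., 0 do create a new ladder i' and hand it one batch:
       the residual of ladder i'+1 and the live e in band i' with d(e) ≤ i'

Admit(e), with index t:        (e itself is absent during lines 6-9)
6  if t > 0 and M_0 divides t then let i be largest with M_{i-1} dividing t
7      if K·M_{i-1} divides t then
8          hand ladder i the live elements of depth ≤ i with index
               in [t - K·M_{i-1}, t);  Restart(i, clear)
9      else Restart(i, keep)
10 d(e) ← the largest i such that e stops at filter i, or 0 if there is none
11 if d(e) = 0 then hand {e} to ladder 0
12 else if T_{d(e)} does not absorb e then append e to G_{d(e)}
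13     if the total gain of G_{d(e)} exceeds μ then Restart(d(e), keep)

Delete(e):
14 remove e from all pools
15 if e is in a block of ladder i then repair that ladder
16     if a level was built and i ≥ 1 then Restart(i, clear)
17 if e ∈ S_i ∪ G_i and f(D_i | T_i \ D_i) > μ then Restart(i, keep)
```

Let $T$ be the chain together with all the $G_i$. Copy $r$ outputs the set $Y_r$ of live elements of $T$.

### 4.2 Theoretical Analysis

We begin with two facts about offers, which Section 5 also uses. The first says that many rejections force a large accepted gain. The second makes Line 10 cheap.

**Lemma 4.1.** *Consider at most $n$ offers whose marginal values $\gamma\in(0,V]$ and rates $\theta$ are determined by the past. With probability at least $1-nW^{-5}$, every interval of consecutive offers satisfies*
$$\sum_{\rm rejected}\theta\ \le\ 3\sum_{\rm accepted}\gamma+15V\ln W.$$

**Lemma 4.2.** *Let $R_1\subseteq R_2\subseteq\cdots$ be at most $\kappa$ sets. Let $p_h$ and $v_h$ be nondecreasing, let $\theta_{h+1}\ge\Lambda\theta_h$, and let the $\xi_h$ be uniform in $(0,1]$. The first $h$ with*
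$$f(e\mid R_h)\le\max\{p_h,\min\{v_h,\theta_h/\xi_h\}\}$$
*can be found with $O(\lambda)$ expected queries. The same holds if $f(R_h)\ge V$ also counts as passing the test.*

A block is cheap to build, and it is unlikely to depend heavily on any small set chosen in advance.

**Lemma 4.3.** *If $|P|\le6N$, Algorithm 1 makes $O(\lambda N)$ expected queries. Let $w$ be the total gain of its block. For each fixed $D\subseteq P$ with $|D|\le\delta N$, with probability at least $3/4$ the elements of $A\cap D$ have total gain at most $\epsilon(w+\mu)$.*

For a position $i$, we add up counts over all ladders that ever occupy it. Let $X$ be the total size of their batches, $Z$ the number of batches, and $b_j$ the number of builds of level $j$. The second bound below is the effect of freezing: a ladder changes far less often than its smallest pool would suggest.

**Lemma 4.4.** *For all $j$,*
$$\mathbb E b_j\le\frac{8\,\mathbb EX}{\delta N_j},\qquad\text{and}\qquad \mathbb E[b_0+Z]\le\frac{\mathbb EX/N_0+K\,\mathbb EZ}{8\Lambda^3}.$$

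Rare changes give the filters time to learn. As a result, the average element enters only a constant number of ladders. Let $X_i$ denote $X$ for position $i$, and let $a$ be the expected number of admissions.

**Lemma 4.5.** *In each copy, $\sum_{i=0}^I\mathbb EX_i=O(a)$.*

Correctness rests on three invariants that do not depend on the coins.

**Lemma 4.6.** *After every operation, in every copy $r$:*

1. *$T$ absorbs each live admitted element that is not hidden;*
2. *$f(Y_r)\ge(1-2\epsilon)f(T)-\epsilon V$;*
3. *$p(Y)\le f(Y)+\epsilon V$ for every $Y\subseteq Y_r$.*

**Theorem 4.7.** *FixedTarget makes $O(a\lambda^4/\epsilon^4)$ expected queries. Whenever some set $O$ of live admitted elements satisfies $(1-\epsilon)f(O)\ge V+p(O)$, some copy has $f(Y_r)\ge(1-3\epsilon)V$.*

*Proof.* Order $O$ and write $f(O)$ as the sum of the successive marginal values. The hidden parts of $O$ in different copies are disjoint, so in some copy they contribute at most $\epsilon f(O)$ to this sum. By submodularity, the remaining part $O'$ has $f(O')\ge(1-\epsilon)f(O)$.

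If $f(T)<V$ in that copy, Lemma 4.6(1) gives $f(O')\le f(T)+p(O')<V+p(O)$, a contradiction. So $f(T)\ge V$, and Lemma 4.6(2) gives the value bound.

Every build has $|P_j|\le6N_j$, since level $j+1$ is not overfull and $|P_J|\le2N_J$. By Lemmas 4.3–4.5, the builds in one copy cost
$$O\!\left(\frac{\lambda}{\delta}\cdot\frac{\lambda^2}{\epsilon^2}\right)\sum_i\mathbb EX_i=O(a\lambda^4/\epsilon^3)$$
expected queries. Line 10 costs $O(\lambda)$ by Lemma 4.2, applied to $T_I\subseteq\dots\subseteq T_1$. Everything else costs $O(1)$ per operation. There are $1/\epsilon$ copies. □

## 5 The Fully Dynamic Algorithm

### 5.1 Algorithm Design

**Value classes.** On insertion we query $f(\{e\})$ and ignore $e$ if it is zero. Otherwise $e$ has *class* $z$ if $W^z\le f(\{e\})<W^{z+1}$. Each pair of consecutive classes forms a sub-instance, and DynStream returns the best solution of any sub-instance.

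Until Theorem 5.3 we consider one sub-instance, scaled so that its singleton values lie in $[1,W^2)$. When it has a live element, $1\le\mathrm{OPT}\le W^3$.

**Prices.** The *targets* are the powers of $1+\epsilon$ in $[1/4,W^3]$. Each target $V$ has its own instance of FixedTarget.

- Under a cardinality constraint $k$, set $p(e)=V/k$ and $\rho=1$.
- Under a knapsack constraint, set $p(e)=3Vc(e)/(2B)$ if $c(e)\le B/2$ and $p(e)=V$ otherwise. Set $\rho=7/4$.

In both cases every feasible set has price at most $\rho V$.

From each $Y_r$ we extract a *candidate*, its longest feasible prefix in order of nonincreasing cost. If this is not all of $Y_r$, its price is at least $V$. That is clear for unit costs. For a knapsack, elements of price $V$ are never selected, so the prefix has at least two elements. Either the next element costs at most $B/3$, or the first two each cost more than $B/3$. So the prefix costs at least $2B/3$.

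By Lemma 4.6(3), each candidate therefore has value at least
$$\min\{f(Y_r),(1-\epsilon)V\}.\tag{1}$$
Its value is queried only after an operation on its own instance. The sub-instance holds the best of all candidates and live singletons. Let $F$ be its value.

**Choosing targets.** Put $v_h=\Lambda^h$, and let $H\le\ell$ be least with $v_H\ge W^3$. Each *scale* $h\in\{0,\dots,H-1\}$ has a set $E_h$ and a counter $s_h$, initially empty and zero. Write $R_h=E_0\cup\dots\cup E_h$. Algorithm 3 gives each element a *floor* $h(e)$ and at first withholds it from targets far below $v_{h(e)}$.

```
Algorithm 3: DynStream (one sub-instance)
Insert(e):
1 increment every s_h;  θ_h ← Λ·v_h/s_h;  draw fresh uniform numbers ξ_h
2 h ← h(e) ← the first h with
      f(e | R_h) ≤ max{ v_h·c(e)/B, min{v_h, θ_h/ξ_h} },  or H if there is none
3 if h < H and f(e | R_h) > v_h·c(e)/B then add e to E_h
4 top(e) ← Λ·(f(R_h) + v_h), or ∞ if h = H;  mark e as held
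5 admit e to every target V ≥ f({e}) in [v_{h-1}/32, top(e)]

Delete(e):
6 delete e from the targets to which it was admitted

After each update (h* is the largest floor of a live held element):
7 while some live element is held and F < v_{h*-1}/8 do
8     release each live held e with floor h*: unmark it and
          admit it to all remaining targets in [f({e}), top(e)]
9     reset every scale h ≥ h*-1:  E_h ← ∅, s_h ← 0
```

### 5.2 Theoretical Analysis

The elements kept out of a high target have negligible joint value for it. Low targets receive their elements before they are needed.

**Lemma 5.1.** *Whenever Line 7 is evaluated, if no live element is held or $\mathrm{OPT}\ge v_{h^*-1}/8$, then $F\ge(1-6\epsilon)\mathrm{OPT}/(1+\rho)$. Whenever scale $h$ is reset, $\mathrm{OPT}\le v_h/2$.*

A released element was rejected by a scale and then survived until the optimum fell below that scale. Lemma 4.1 shows that this is rare.

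**Lemma 5.2.** *A sub-instance with $n'$ insertions makes $O(n'\lambda/\epsilon)$ admissions in expectation.*

**Theorem 5.3.** *Consider $n$ updates fixed in advance and an oracle for all sets of elements inserted so far. With probability one, after every update DynStream holds a feasible set of value at least $(1-7\epsilon)\alpha\,\mathrm{OPT}$. Here $\alpha=1/2$ for a cardinality constraint and $\alpha=4/11$ for a knapsack constraint. The expected total number of queries is*
$$O\big(n\,\epsilon^{-5}\log^5(\epsilon^{-1}\log n)\big).$$

*Proof.* When the loop in Line 7 ends, either no live element is held or $\mathrm{OPT}\ge F\ge v_{h^*-1}/8$. By Lemma 5.1, every sub-instance achieves ratio $(1-6\epsilon)/(1+\rho)=(1-6\epsilon)\alpha$.

Let $z$ be the highest class of a live element. The live elements of classes below $z-1$ have joint value at most $nW^{z-1}=\epsilon W^z\le\epsilon\,\mathrm{OPT}$. So the sub-instance of classes $z-1$ and $z$ gives the stated ratio.

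Each element belongs to two sub-instances, so Lemma 5.2 gives $O(n\lambda/\epsilon)$ expected admissions in total. Theorem 4.7 permits admissions that depend on earlier coins. It therefore bounds the expected number of queries by $O(n\lambda^5/\epsilon^5)$. □

Rescaling $\epsilon$ gives the ratios $1/2-\epsilon$ and $4/11-\epsilon$.

## 6 Conclusion

For fixed accuracy and updates chosen in advance, representative subsets can be maintained under insertions and deletions with a number of queries that is linear up to a power of $\log\log n$. No assumption on costs or values is needed. Three questions remain open here: whether a constant number of queries per update suffices, whether our bound is attainable with ratio $1/2-\epsilon$ for general knapsacks, and whether queries on deleted elements can be avoided.

## A Omitted Proofs

### A.1 Proof of Lemma 4.1

Fix the first offer of the interval. Starting from $1$, multiply by $e^{-\gamma/V}$ at each acceptance and by $e^{\theta/(3V)}$ at each rejection. If $\theta\ge\gamma$, the factor is at most one. Otherwise put $x=\gamma/V$ and $y=\theta/V$, so that $y<x\le1$. The conditional expectation of the factor is
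$$\frac yxe^{-x}+\Big(1-\frac yx\Big)e^{y/3}\le\frac yx\Big(1-\frac x2\Big)+\Big(1-\frac yx\Big)\Big(1+\frac y2\Big)\le1.$$
The product is a nonnegative supermartingale, so it ever exceeds $W^5$ with probability at most $W^{-5}$. Take logarithms and a union bound over the first offer. □

### A.2 Proof of Lemma 4.2

If every $\xi_h\ge1/\Lambda$, then $\theta_h/\xi_h\le\theta_{h+1}\le\theta_{h+1}/\xi_{h+1}$. The test is then monotone in $h$, and binary search takes $O(\lambda)$ queries. Otherwise we test every $h$. This happens with probability at most $\kappa/\Lambda$ and adds $O(\kappa^2/\Lambda)=O(1)$ expected queries. □

### A.3 Proof of Lemma 4.3

Assume that Line 3 is reached. By the choice of $P'$ and submodularity, every offer has $\gamma\le f(z\mid C)\le w$. Call an offer *uncertain* if $\gamma>(w+\mu)/N$. Since $\log_2(1+x)\ge x$ on $[0,1]$, such an offer raises $\log_2(w+\mu)$ in conditional expectation by
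$$\frac{w+\mu}{N\gamma}\log_2\Big(1+\frac{\gamma}{w+\mu}\Big)\ge\frac1N .$$
Elements are appended only while $f(C\cup A)<V$, so $w\le2V$ and the total rise is at most $\lambda$. The expected number of uncertain offers is thus at most $\lambda N$. Every other iteration shortens $Q$. So the number $L$ of iterations satisfies $\mathbb EL\le(\lambda+5)N\le2\lambda N$, which gives the query bound.

A rejected element has at least $N$ elements ahead of it in $Q$. Hence each element is offered at most $1+L/N$ times. Let $\Sigma$ be the sum of $\gamma/(w+\mu)$ over accepted offers of elements of $D$, with $w$ taken just before the offer. Each offer contributes at most $1/N$ in conditional expectation, so
$$\mathbb E\Sigma\le\delta(1+2\lambda)\le3\epsilon/16 .$$
Thus $\Pr[\Sigma>\epsilon]\le3/16$, while $\Pr[z\in D]\le\delta\le1/16$. If neither event occurs, the claim holds because $w$ only grows. □

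### A.4 Proof of Lemma 4.4

For a build of level $j$, let $D$ be the first $\lfloor\delta N_j\rfloor$ elements of its input pool in order of deletion, or the whole pool if it is smaller. Elements that are never deleted come last. This set is determined before the build draws its coins. Call the build *bad* if the conclusion of Lemma 4.3 fails for $D$. The expected number of bad builds is at most $\mathbb Eb_j/4$. A build that is not bad can become damaged only after more than $\delta N_j$ deletions from $P_j$.

Let $y_j$ count the deletions from $P_j$. Let $o_j$ count the repair steps that choose level $j$ while it is overfull. Then $y_j\le X$. Also $o_j\le\min\{Z,X/N_j\}$, because a build leaves $|P_{j-1}|\le2N_j$. Every build of level $j$ follows a build of level $j+1$, an overflow or damage. With $b_{J+1}=0$, this gives
$$\mathbb Eb_j\le\frac43\Big(\mathbb Eb_{j+1}+\mathbb Eo_j+\frac{\mathbb Ey_j}{\delta N_j}\Big).\tag{2}$$
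Unrolling yields $\mathbb Eb_j\le\frac43\sum_{u\ge0}(2/3)^u\cdot2\,\mathbb EX/(\delta N_j)$, which is the first bound.

A light group always exists. Otherwise the weight accumulated from the top exceeds $\mu$ after group $m$, and each further group multiplies it by more than $1+\epsilon$. It would then exceed $\mu(1+\epsilon)^{m-1}\ge\mu\Lambda/2>2V$. But elements are appended only while the value is below $V$, so the total weight is at most $2V$.

Fix a group $s$. Cut time into stretches at every batch and at every build of level $gs+g$. Whether group $s$ is frozen depends only on the weights of levels $gs$ and above, and overflows arise only from batches. So if the group is frozen at the end of a repair, it stays frozen for the rest of the stretch. During that time $P_{gs-1}$ only shrinks, and it has at most $3N_{gs}$ elements. It contains $P_j$ for every $j<g$. For these $j$, the first bound therefore gives
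$$\mathbb Ey_j\le\sum_{s=1}^m3N_{gs}\,\mathbb E[b_{gs+g}+Z]\le\frac{24m\,2^{-g}}{\delta}\,\mathbb EX+6\cdot2^{gm}N_0\,\mathbb EZ .$$
Now unroll (2) from $0$ to $g$, using this estimate, $o_j\le Z$, and the first bound for $b_g$. We obtain
$$\mathbb E[b_0+Z]=O\Big(\frac{m(2/3)^g}{\delta^2}\cdot\frac{\mathbb EX}{N_0}+\frac{2^{gm}}{\delta}\,\mathbb EZ\Big).$$
The second bound follows from $(2/3)^g\le\Lambda^{-4}$, $2^{gm}=K\Lambda^{-8}$ and $m,1/\delta\le\Lambda^{1/5}$. □

### A.5 Proof of Lemma 4.5

Call the restarts in Lines 8–9 of Algorithm 2 *scheduled*, and all others *unscheduled*. Let $u_i$ be the expected number of times that ladder $i$ is created by an unscheduled restart, so $u_I=0$. Let $a_i\le a$ be the expected number of elements handed to ladder $i$ in Lines 8 and 11.

At a scheduled creation, band $i$ is empty and the inherited residual has at most $3M_i/\Lambda$ elements. Such creations occur only at positive multiples of $M_i$. Therefore
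$$\mathbb EX_i\le a_i+\frac{3a}{\Lambda}+2M_iu_i,\qquad\text{and for } i\ge1,\quad \mathbb EZ_i\le\frac a{KM_{i-1}}+u_i.\tag{3}$$

*Unscheduled restarts are rare.* Reveal the coins of Line 10 from filter $I$ downward. An element that reaches filter $i$ and is not absorbed there is then an offer at rate $\theta_i$. So the total gain accepted by filter $i$ has expectation at most $a\theta_i$.

Each restart in Line 13 uses up more than $\mu$ of this gain. For Line 17, consider
$$\Phi=f\big(S_i\cup G_i\ \big|\ T_i\setminus(S_i\cup G_i)\big)\ge0 .$$
This starts at zero. It increases only when filter $i$ accepts an element, and then by that element's gain. Growth of a higher $G_{i'}$ cannot increase it, by submodularity. Each restart of filter $i$ in Line 17 lowers it by more than $\mu$. Hence Lines 13 and 17 together call Restart at filter $i$ at most $2a\theta_i/\mu\le2a\kappa^{-5}/M_{i-1}$ times in expectation.

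We prove $M_iu_i\le3a\kappa^{-5}$ by downward induction. If it holds for some $i\ge1$, then (3) gives $\mathbb EX_i\le4a$ and $K\,\mathbb EZ_i\le2a/M_{i-1}$. By Lemma 4.4, position $i$ satisfies
$$\mathbb E[b_0+Z_i]\le\frac a{\Lambda^2M_{i-1}}.\tag{4}$$
Line 16 calls Restart at filter $i$ at most $b_0$ times. So
$$M_{i-1}u_{i-1}\le a/K+a/\Lambda^2+2a\kappa^{-5}\le3a\kappa^{-5}.$$

*Filters make few mistakes.* A *run* of filter $i$ lasts until the filter is cleared in Line 1 or emptied by a higher restart. Each run ends with a batch or a build at position $i$, so (4) bounds the expected number of completed runs. A *mistake* is an offer rejected during a completed run whose element is live when that run ends.

For every $i$ and $\tau$, apply Lemma 4.1 to the offers at filter $i$ of elements of the fixed set $\mathcal N_\tau$. Suppose that all its conclusions hold, and consider a run that ends during update $\tau$. The elements of $\mathcal N_\tau$ accepted in this run stay in $T_i$ until it ends. Before the last of them is accepted we have $f(T_i)<V$, so their gains sum to at most $2V$. The run thus has $O(V\ell/\theta_i)=O(\ell\Lambda M_{i-1})$ mistakes. By (4), all filters together make $O(\ell^2a/\Lambda)=O(a)$ such mistakes in expectation.

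Given that there is a first admission, some conclusion of Lemma 4.1 fails with probability at most $\ell n^2W^{-5}$. There are never more than $n\ell$ mistakes, so this case adds $O(a)$.

*Counting entries.* Consider an element whose depth $d$ never changes, and let $i^*$ be the highest ladder that it enters in Line 8 or 11. These lines hand it only to ladders $d,\dots,i^*$, at most once each. For each $i$ with $d<i<i^*$, it was rejected by filter $i$. It is still live at the restart that follows its entry into ladder $i^*$, so it is a mistake of filter $i$. Its number of entries is thus at most two plus its number of mistakes.

Depths change only at unscheduled restarts. These affect at most $\sum_iM_iu_i=O(\ell a\kappa^{-5})$ elements in expectation, and Lines 8 and 11 hand each of them to at most $I+1$ ladders. Hence $\sum_ia_i=O(a)$, and summing (3) completes the proof. □

### A.6 Proof of Lemma 4.6

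Whenever a part of the chain changes, all later parts are rebuilt or emptied. Consequently:

- the gain of an element of a block or of the tail equals its marginal value over its predecessors in the chain;
- the gain of an element of $S_i$ is at most that marginal value;
- every gain exceeds the price of its element.

The blocks, filters and tail are pairwise disjoint. Indeed, no element is selected after its own occurrence in the chain. An element of $G_i$ lies in the current $M_{i-1}$-window and has depth $i$, so it belongs to no ladder.

(1) Let $e$ be live and in band $i$. Suppose $d(e)=d>i$. Then no restart at position $d$ or above has occurred since $e$ received its depth, as Line 4 would have reset it. So $T_d$ has only grown, and it still absorbs $e$.

If $d(e)\le i$, then Line 5, 8 or 11 handed $e$ to the present ladder $i$. A live element of a ladder is either absorbed by a prefix of the chain or lies in the residual. Every change to the residual, other than a deletion, recreates the next ladder from it. Finally, the full chain absorbs the residual of ladder $0$.

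(2) Remove the deleted elements from $T$ one block or filter at a time, from last to first. By submodularity, a block loses at most the gains of its deleted elements, and filter $i$ loses at most $f(D_i\mid T_i\setminus D_i)$. The latter is at most $\mu$: Line 17 checks it whenever $D_i$ grows, and growth of $T_i$ cannot increase it.

A level that is not frozen loses at most $\epsilon(w_j+\mu)$. A frozen group loses at most $\mu$ plus $\epsilon$ times the weight of its ladder. The weights of all ladders sum to at most $f(T)$. The number of levels and filters is $O(\ell\lambda^2/\epsilon^2)$, which is at most $\kappa^3$. The total loss is therefore at most $2\epsilon f(T)+2\kappa^3\mu\le2\epsilon f(T)+\epsilon V$.

(3) By submodularity, the gains of the chain elements of $Y$ sum to at most $f(Y)$. By Line 13, the gains in all the $G_i$ sum to at most $I\mu\le\epsilon V$. Prices are smaller than gains. □

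### A.7 Proof of Lemma 5.1

We use induction on time, so the second statement holds for all earlier resets. Assume that there is a live element and that the hypothesis of the first statement holds.

Let $O$ be optimal, and let $V$ be the largest power of $1+\epsilon$ not exceeding $(1-2\epsilon)\mathrm{OPT}/(1+\rho)$. Then $V\ge(1-3\epsilon)\mathrm{OPT}/(1+\rho)\ge\mathrm{OPT}/4$, so $V$ is a target. It suffices to show $F\ge(1-3\epsilon)V$. We may assume that no live singleton has value above $V$.

Every live held element has $v_{h(e)-1}/32\le\mathrm{OPT}/4\le V$. So an element of $O$ is missing from target $V$ only if $\mathrm{top}(e)<V$. Consider the missing elements with a given floor $h<H$. If there are any, then $v_h<V/\Lambda$. They form two sets.

- Those inserted before the latest reset of scale $h$ were live and jointly feasible at that reset. Their joint value is at most $v_h/2<V/\Lambda$.
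- For the others, let $R$ be the set $R_h$ just after the last of them was inserted. The set $R_h$ only grows between resets of scale $h$, so each of them has $f(e\mid R)\le v_hc(e)/B$. Their joint value is at most $f(R)+v_h<V/\Lambda$.

All missing elements together have value at most $2HV/\Lambda\le\epsilon\,\mathrm{OPT}$. The admitted part $O'$ of $O$ thus satisfies
$$(1-\epsilon)f(O')\ge(1-2\epsilon)\mathrm{OPT}\ge(1+\rho)V\ge V+p(O').$$
Theorem 4.7 and (1) give $F\ge(1-3\epsilon)V$.

For the second statement, suppose $\mathrm{OPT}>v_{h^*-1}/2$ when Line 7 is evaluated. The first statement gives $F\ge\mathrm{OPT}/4>v_{h^*-1}/8$, so no reset follows. Hence every reset of a scale $h\ge h^*-1$ has $\mathrm{OPT}\le v_h/2$. □

### A.8 Proof of Lemma 5.2

Resetting a scale resets all higher scales. So $s_{h+1}\le s_h$ and $\theta_{h+1}\ge\Lambda\theta_h$. By Lemma 4.2, Line 2 costs $O(\lambda)$ expected queries per insertion, which is within the bound of Theorem 5.3. An *epoch* of scale $h$ is a maximal period with no reset of that scale. We reveal the coins of Line 2 from scale $0$ upward.

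*Admissions in Line 5.* An insertion adds to $E_h$ a gain $\gamma\in[0,v_h]$ of conditional mean at most $\theta_h$. So $e^{\gamma/v_h}$ has conditional mean at most $e^{2\theta_h/v_h}$. Within an epoch the rates sum to at most $\Lambda v_h(1+\ln n)$. An epoch that starts at a given insertion therefore collects gain above $\Lambda^2v_h$ with probability at most
$$\exp\big(2\Lambda(1+\ln n)-\Lambda^2\big)\le W^{-5}.$$

Suppose that no epoch does so. The gain of each element of $R_h$ was measured against a subset of the earlier elements of $R_h$. Hence $f(R_h)\le\Lambda^2\sum_{h'\le h}v_{h'}\le2\Lambda^2v_h$. The targets in Line 5 then span a factor $O(\Lambda^4)$, and this also holds for floor $H$. So each element is admitted to $O(\lambda/\epsilon)$ targets there.

*Admissions in Line 8.* Suppose $e$ is released with floor $h+1$. It was rejected at scale $h$, and scale $h$ is now reset. Moreover, $e$ was inserted in the epoch that is now ending, since an earlier reset of scale $h$ during its life would have released it.

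For each $h$, and each $\tau$ at which $\mathrm{OPT}\le v_h/2$, apply Lemma 4.1 with $V=v_h$ to the offers at scale $h$ of elements of $\mathcal N_\tau$. These elements have singleton values below $v_h$, so the cap $v_h$ in Line 2 does not affect them. Suppose that all conclusions of the lemma hold.

Consider an epoch with $s$ insertions that ends during update $\tau$. By Lemma 5.1, $\mathrm{OPT}\le v_h/2$ at that time. The elements of $\mathcal N_\tau$ accepted in this epoch have total cost at most $B$. Otherwise their shortest prefix of cost above $B$ would have value above $v_h$, although it is a union of two feasible live sets. Their gains thus sum to at most $v_h/2$.

Every rate in the epoch is at least $\Lambda v_h/s$, so only $O(s\ell/\Lambda)$ elements of $\mathcal N_\tau$ were rejected in it. Summing over epochs and scales, $O(n'\ell^2/\Lambda)$ elements are released. There are $O(\ell/\epsilon)$ targets, so Line 8 makes $O(n')$ admissions.

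The excluded events have total probability $O(\ell n^2W^{-5})$. There are never more than $O(n'\ell/\epsilon)$ admissions, so these events add $O(n')$ to the expectation. □
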